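\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,natbib}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CvM}{\mathrm{CvM}}
\newcommand{\AD}{\mathrm{AD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The least favourable pairing for Cram\'er--von Mises tests of marginal homogeneity in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For paired data in a separable Hilbert space, the null distribution of the projection-averaged Cram\'er--von Mises statistic depends on the unknown law of the pairs. We ask for the smallest critical value that is valid for all these laws. The pairs are assumed to be independent, not necessarily identically distributed, and almost all projections are assumed to have continuous distributions. At every level up to $13.6\%$, the asymptotic answer is the corresponding quantile of $\int_0^1W(t)^2\,\dd t$ for a Brownian motion $W$, whatever the space and the projection measure. The worst case is attained by antithetic pairs. The reason is that the eigenvalues of every limiting null law are weakly majorized by those of Brownian motion. An analogous asymptotic result holds for the Anderson--Darling weight. Without assuming exchangeability, we also show that the critical value $3.10$ keeps the level $5\%$ at every sample size, and that the exponential moment of order $\theta$ is bounded over all sample sizes and null laws if and only if $\theta<\pi^2/8$.
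\end{abstract}

\section{Introduction}

For two independent samples from a continuous distribution on the real line, the Cram\'er--von Mises statistic is distribution-free. Pairing destroys this property, because the null distribution then depends on the copula of the pair. Tests of marginal homogeneity are therefore calibrated by resampling, see \cite{que} and \cite{gai}. \cite{dg} carried the approach over to functional and high-dimensional data. They average the Cram\'er--von Mises distance over one-dimensional projections in a separable Hilbert space. They also point out that the quantiles of this statistic are unknown and that the pairs need not be exchangeable under the null hypothesis, and they use the bootstrap. It is natural to ask how large the unknown quantiles can be, and which pairs make them largest.

\medskip
The closest work is that of \cite{hang}, who study kernel two-sample statistics when the links between paired observations have been lost, so that pairs cannot be resampled. For a fixed kernel and a fixed marginal law, they consider the supremum of the limiting quantile over all couplings. They bound it by combining the Cauchy--Schwarz bound on each eigenvalue with an optimal transport bound on the trace, and they evaluate it exactly for some marginals with finite support. They also derive a finite-sample threshold from the bounded differences inequality. To our knowledge, the supremum has not been determined for the Cram\'er--von Mises statistic, even on the real line. The classical extremal properties of countermonotone pairs, surveyed by \cite{puc}, concern expectations of supermodular functions and do not cover this problem.

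\medskip
In this paper we determine the supremum for the statistic of \cite{dg}, assuming independent pairs whose projections have continuous distributions. At levels up to $13.6\%$, the limiting worst-case quantile is that of the squared $L^2$-norm of Brownian motion. It depends neither on the Hilbert space nor on the projection measure. It is attained by pairs $(\eta v,-\eta v)$ with a fixed vector $v$ and a normal variable $\eta$, and it is asymptotically valid uniformly over the null hypothesis. The main step is a sharp bound on every partial sum of the null eigenvalues, which we derive from the positivity of a Fej\'er-type sum. From there we pass to tail probabilities by the comparison theorem of \cite{bak} and \cite{rks}, as do \cite{hang}. On the real line their transport bound turns out to be numerically close to the exact value, $1.670$ against $1.656$ at the level $5\%$.

\medskip
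The numerical gain is much larger in finite samples. Consider the difference of the two empirical distribution functions at a pooled order statistic. We observe that its absolute value is distributed as if the pairs were exchangeable, although they need not be. This yields the critical value $3.10$ at the level $5\%$ for every sample size, whereas the general threshold of \cite{hang} is $11.89$ for a fixed kernel of the same diameter. We also find the best exponent in a tail bound that is uniform in the sample size. We do not determine the exact worst-case quantile for a fixed sample size.

\medskip
Section \ref{sec:model} contains the model and the results. Critical values are compared in Section \ref{sec:num}, and Section \ref{sec:stock} explains what the results give for stock market returns. The proofs are collected in the Appendix.

\section{The least favourable pairing}\label{sec:model}

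Let $H$ be a separable real Hilbert space, and let $\mathcal P$ be any Borel probability measure on $H$ with $\mathcal P(\{0\})=0$. We observe independent pairs
\[
X_j=(X_{j,1},X_{j,2}),\quad j=1,\dots,n,
\]
with values in $H\times H$. Their laws may depend on $j$. Put
\[
F_{n,i}(x,r)=\frac1n\sum_{j=1}^n\I_{\langle x,X_{j,i}\rangle\le r},\qquad \bar F_n=\frac{F_{n,1}+F_{n,2}}2 .
\]
The statistic of \cite{dg} is
\[
\CvM_n=\int D_n(x)\,\mathcal P(\dd x),\qquad D_n(x)=n\int[F_{n,1}(x,r)-F_{n,2}(x,r)]^2\,\bar F_n(x,\dd r).
\]
By $\mathcal H_n$ we denote the set of all laws of $n$ independent pairs such that, for every $j$,
\begin{itemize}
\item[(a)] $X_{j,1}$ and $X_{j,2}$ have the same distribution,
\item[(b)] $\langle x,X_{j,1}\rangle$ has a continuous distribution function for $\mathcal P$-almost all $x$.
\end{itemize}
The dependence within a pair is arbitrary. Condition (b) holds in the model of \cite{dg}. There, all basis coordinates have densities, and $x$ is uniform on the unit sphere of a random finite-dimensional coordinate subspace. Hence $x$ is almost surely not orthogonal to the difference of two independent copies of $X_{j,1}$.

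Under a law in $\mathcal H_n$, let $F(x,r)=\E[F_{n,1}(x,r)]$ and
\[
U_j(x)=F(x,\langle x,X_{j,1}\rangle),\qquad V_j(x)=F(x,\langle x,X_{j,2}\rangle).
\]
We call identically distributed pairs \emph{antithetic} if there is a uniform variable $U_0$ on $(0,1)$ such that, for $\mathcal P$-almost all $x$, the vector $(U_1(x),V_1(x))$ equals $(U_0,1-U_0)$ almost surely or equals $(1-U_0,U_0)$ almost surely. An example is
\begin{equation}\label{eqn:anti}
X_j=(\eta_jv,-\eta_jv),
\end{equation}
where the $\eta_j$ are independent and standard normal, and $\langle x,v\rangle\ne0$ for $\mathcal P$-almost all $x$. By Fubini's theorem, almost every realization $v$ of a non-degenerate Gaussian element of $H$ has this property.

\subsection{Asymptotic theory of the worst case}

Let $\tau,\tau_1,\tau_2,\dots$ be independent standard normal variables, and let
\[
Q=\sum_{i=1}^\infty\frac{4\,\tau_i^2}{(2i-1)^2\pi^2}\overset d=\int_0^1W(t)^2\,\dd t
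\]
for a standard Brownian motion $W$.

\begin{theorem}\label{theo:major}
Let the pairs be identically distributed and satisfy {\rm(a)} and {\rm(b)}. Then $\CvM_n\overset d\to Z=\sum_{i=1}^\infty\lambda_i\tau_i^2$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and
\begin{equation}\label{eqn:major}
\sum_{i=1}^k\lambda_i\le\sum_{i=1}^k\frac4{(2i-1)^2\pi^2}\quad\text{for all }k\in\N .
\end{equation}
The following are equivalent: $Z\overset d=Q$; $\lambda_1=4/\pi^2$; the pairs are antithetic.
\end{theorem}

The new content is \eqref{eqn:major} and the case of equality. Convergence is treated by \cite{dg}, whose arXiv version states the limit with $1+\tau_i^2$ in place of $\tau_i^2$. Our proof shows that this shift has to be dropped.

The inequalities \eqref{eqn:major} do not hold term by term. Take $H=\R$, a uniform $U$ and the half shift $V=U+1/2 \bmod 1$. Every linear combination $f$ of $\cos(2\pi\,\cdot)$ and $\sin(2\pi\,\cdot)$ satisfies $\E[(f(U)-f(V))^2]=\pi^{-2}\int_0^1f'(t)^2\,\dd t$. The min-max principle gives $\lambda_2\ge1/\pi^2>4/(9\pi^2)$. So the antithetic covariance does not dominate the others as an operator.

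\begin{theorem}\label{theo:uniform}
For every $c>1$ there is a constant $K$, depending only on $c$, such that
\[
\Bigl|\sup_{\mathcal H_n}P(\CvM_n>c)-P(Q>c)\Bigr|\le Kn^{-1/8}\quad\text{for all }n\in\N .
\]
The same bound holds if the supremum is replaced by the probability under \eqref{eqn:anti}.
\end{theorem}

Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $Q$, where $0<\alpha<P(Q>1)\approx0.1361$. By Theorem \ref{theo:uniform}, the smallest constant critical value that has level $\alpha$ on $\mathcal H_n$ converges to $q_{1-\alpha}$, and the size of the test $\I_{\CvM_n>q_{1-\alpha}}$ converges to $\alpha$. Under the assumptions of \cite{dg}, their Theorem 2 shows that every test with a constant critical value is consistent.

The pairs \eqref{eqn:anti} have no joint coordinate densities, but requiring densities does not lower the critical value. Add independent copies of $\varepsilon$ times a non-degenerate centred Gaussian element to the two components. Then the limit in Theorem \ref{theo:major} tends to $Q$ in distribution as $\varepsilon\to0$, as we check at the end of its proof.

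Some restriction on $c$ is necessary. For the half shift we have $\E[Z]=\E|U-V|=1/2=\E[Q]$, while $Z$ and $Q$ have different laws. Thus $P(Z>c)>P(Q>c)$ for some $c$. We do not claim that $1$ is the smallest possible threshold.

\subsection{Bounds for every sample size}

Write $R_w$ for a sum of $w$ independent symmetric signs, and let $w_k=\min(k,2n-k)$.

\begin{theorem}\label{theo:finite}
For every $n$, every law in $\mathcal H_n$ and every convex non-decreasing function $\phi$ on $[0,\infty)$,
\begin{equation}\label{eqn:convex}
\E[\phi(2\,\CvM_n)]\le\sum_{k=1}^{2n-1}\frac{w_k}{n^2}\,\E\bigl[\phi(R_{w_k}^2/w_k)\bigr].
\end{equation}
In particular, $\E[\CvM_n]\le1/2$, with equality under \eqref{eqn:anti}. For all $c>0$,
\begin{equation}\label{eqn:eaton}
P(\CvM_n\ge c)\le\min\Bigl\{1,\ \frac1{2c},\ \inf_{0<a<\sqrt{2c}}\frac{\E[(|\tau|-a)_+^3]}{(\sqrt{2c}-a)^3}\Bigr\}\le\frac{2e^3}9\,P(\tau^2\ge2c).
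\end{equation}
\end{theorem}

The explicit bound \eqref{eqn:eaton} decays with exponent $1$ in $c$. The tail of $Q$ has exponent $\pi^2/8\approx1.23$, and this is the optimal one uniformly in $n$.

\begin{theorem}\label{theo:exp}
For $\theta>0$, we have $\sup_{n\in\N}\sup_{\mathcal H_n}\E[\exp(\theta\,\CvM_n)]<\infty$ if and only if $\theta<\pi^2/8$. The bound can be chosen independently of $H$ and $\mathcal P$.
\end{theorem}

\subsection{The Anderson--Darling weight}

With the weight of \cite{and} and the convention $0/0=0$, define
\[
\AD_n=n\int\int\frac{[F_{n,1}(x,r)-F_{n,2}(x,r)]^2}{\bar F_n(x,r)[1-\bar F_n(x,r)]}\,\bar F_n(x,\dd r)\,\mathcal P(\dd x).
\]

\begin{theorem}\label{theo:ad}
For every $c>8\log2$,
\[
\lim_{n\to\infty}\sup_{\mathcal H_n}P(\AD_n>c)=P\Bigl(\sum_{i=1}^\infty\frac{2\,\tau_i^2}{i(2i-1)}>c\Bigr),
\]
and the probabilities under \eqref{eqn:anti} have the same limit.
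\end{theorem}

Since $P(2\tau^2>8\log2)>0.09$, this covers all levels up to $9\%$.

\section{Critical values}\label{sec:num}

The Laplace transform $\E[e^{-sQ}]=(\cosh\sqrt{2s})^{-1/2}$ goes back to \cite{cam}. Expanding it in powers of $e^{-\sqrt{2s}}$ and inverting gives
\[
P(Q\le c)=2\sqrt2\,\sum_{k=0}^\infty\binom{-1/2}{k}P\Bigl(\tau>\frac{4k+1}{2\sqrt c}\Bigr).
\]
Table \ref{tab1} lists the resulting quantiles. Its last row follows from \eqref{eqn:eaton} with $a=1$, $1.4$ and $2.1$, rounded upwards.

For comparison, we have evaluated the general bounds of \cite{hang} for real observations and the feature map $r\mapsto\I_{F(r)\le\,\cdot}\in L^2(0,1)$, where $F$ is the common continuous distribution function. This map has diameter $1$ and leads to the same limit laws as $\CvM_n$. Their spectral envelope is then the quantile of $\sum_i4\tau_i^2/(i\pi)^2$. At the listed levels, their transport bound is the quantile of $(4/\pi^2)\tau_1^2+(1/2-4/\pi^2)\tau_2^2$. Their finite-sample threshold is $(1+\sqrt{2\log(1/\alpha)})^2$. It requires a fixed feature map, and so does not apply directly to the rank statistic $\CvM_n$.

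\begin{table}[tb]
\caption{\label{tab1}Critical values.}
\begin{center}
\begin{tabular}{@{}llrrr@{}}
&&$\alpha=10\%$&$\alpha=5\%$&$\alpha=1\%$\\
\hline
$n\to\infty$&independent real samples only&0.695&0.923&1.487\\
&spectral envelope&1.389&1.845&2.974\\
&transport bound&1.213&1.670&2.800\\
&exact worst case, Theorem \ref{theo:uniform}&1.196&1.656&2.787\\
\hline
every $n$&bounded differences&9.90&11.89&16.28\\
&Theorem \ref{theo:finite}&2.47&3.10&4.58
\end{tabular}
\end{center}
\end{table}

At the level $5\%$, protection against every pairing thus costs a factor of about $1.8$ over the classical critical value. The classical value itself has asymptotic rejection probability $15.4\%$ under antithetic pairs.

\section{Applications to stock market returns}\label{sec:stock}

\cite{dg} cut two price processes into $n$ periods of length $T$ and treat the log-return curves as independent and identically distributed pairs in $L^2[0,T]$. They note that time-dependent volatility can violate this assumption. Our results need only independence. For example, let
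\[
\log Y_i(t)=\log Y_i(0)+\int_0^t\mu(s)\,\dd s+\int_0^t\sigma(s)\,\dd W_i(s),\quad i=1,2,
\]
where $\mu$ and $\sigma>0$ are bounded, measurable and deterministic, and the Brownian motions $W_1,W_2$ have a deterministic instantaneous correlation that may vary with time. The curves
\[
X_{j,i}(t)=\log Y_i((j-1)T+t)-\log Y_i((j-1)T),\quad t\in[0,T],
\]
form independent pairs with equal marginals, and their non-zero projections are non-degenerate normal variables. So their law belongs to $\mathcal H_n$. Rejecting when $\CvM_n\ge3.10$ has level $5\%$ for all such models, also at the sample size $n=20$ of their study.

In practice, $\mathcal P$ is replaced by the empirical measure of finitely many directions drawn from $\mathcal P$ independently of the data. Our bounds do not depend on $\mathcal P$, so they hold conditionally on these directions and need no Monte Carlo correction. For strongly positively dependent indices, however, the constant critical values will be conservative. They are meant for situations where the pairing is not recorded or a guarantee at a fixed sample size is required.

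\begin{appendix}

\section{Proofs}

We prove \eqref{eqn:major} for both weights at once. Let $L_j$ be the Legendre polynomial of degree $j$ with $L_j(1)=1$. For $m\in\N$ and $0\le u\le1/2$, the two cases are
\begin{align*}
\psi(t)&=1,&\kappa_m&=\frac1{(2m-1)^2\pi^2},&a_m(u)&=2\cos((2m-1)\pi u),\\
\psi(t)&=\frac1{t(1-t)},&\kappa_m&=\frac1{2m(2m-1)},&a_m(u)&=\sqrt{8m-2}\,L_{2m-1}(1-2u).
\end{align*}
We set $a_m=0$ on $(1/2,1]$. The norm of $L^2(\mathcal P\otimes\psi(t)\,\dd t)$ on $H\times(0,1)$ is denoted by $\|\cdot\|_\psi$, and by $\|\cdot\|$ if $\psi=1$.

\begin{theorem}\label{theo:general}
Let $U(x),V(x)$, $x\in H$, be jointly measurable random variables that are uniform on $(0,1)$ for $\mathcal P$-almost all $x$. For either weight, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the covariance operator of
\[
\xi(x,t)=\I_{U(x)\le t}-\I_{V(x)\le t}
\]
in $L^2(\mathcal P\otimes\psi(t)\,\dd t)$ satisfy $\sum_{i=1}^k\lambda_i\le4\sum_{i=1}^k\kappa_i$ for all $k$. In the antithetic case, $\lambda_i=4\kappa_i$ for all $i$.
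\end{theorem}

\textbf{Proof} We have $\E[\xi(x,t)]=0$ and $\E[\xi(x,t)^2]\le2\min(t,1-t)$, so $\E\|\xi\|_\psi^2<\infty$. The covariance operator is $BB^*$, where $Bg=\E[g\xi]$ for $g\in L^2(P)$. It has the same non-zero eigenvalues as $B^*B$. By the maximum principle of \cite{fan}, $\sum_{i\le k}\lambda_i$ is the supremum of
\begin{equation}\label{eqn:fan}
\int\Bigl\{\sum_{i=1}^k\int_0^1\E[g_i\xi(x,t)]^2\,\psi(t)\,\dd t\Bigr\}\,\mathcal P(\dd x)
\end{equation}
over orthonormal $g_1,\dots,g_k\in L^2(P)$. It suffices to bound the term in braces for fixed $x$, which we drop from the notation.

In both cases the $a_m$ are orthonormal in $L^2(0,1/2)$, and
\[
-(a_m'/\psi)'=a_m/\kappa_m\ \text{ on }(0,1/2),\qquad (a_m'/\psi)(0)=0,\qquad a_m(1/2)=0 .
\]
Integration by parts shows that the functions $e_m=-\sqrt{\kappa_m}\,a_m'/\psi$ are orthonormal in $L^2((0,1/2),\psi(t)\,\dd t)$. They are complete, because $\psi\ge1$ and the $a_m'$ have dense span in $L^2(0,1/2)$. Indeed, the $a_m'$ are multiples of $\sin((2m-1)\pi u)$ in the first case, and they span the even polynomials in $1-2u$ in the second. Together with the reflected functions $e_m(1-\cdot)$ on $(1/2,1)$, we obtain an orthonormal basis on $(0,1)$. Since $\int_u^{1/2}e_m\psi\,\dd t=\sqrt{\kappa_m}\,a_m(u)$, the coefficients of $\xi$ in this basis are $\sqrt{\kappa_m}A_m$ and $\sqrt{\kappa_m}\widetilde A_m$, where
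\[
A_m=a_m(U)-a_m(V),\qquad \widetilde A_m=a_m(1-V)-a_m(1-U).
\]
By Parseval's identity, the term in braces in \eqref{eqn:fan} equals $\sum_m\kappa_md_m$ with
\[
d_m=\sum_{i=1}^k\bigl(\E[g_iA_m]^2+\E[g_i\widetilde A_m]^2\bigr).
\]

We apply Bessel's inequality in two ways. First, the variables $a_m(U)$, $a_m(1-U)$, $m\in\N$, form an orthonormal system in $L^2(P)$, and the same holds for $V$. With $(p-q)^2\le2p^2+2q^2$ we get
\begin{equation}\label{eqn:bessel1}
\sum_{m=1}^\infty d_m\le4k .
\end{equation}
Second, the $g_i$ are orthonormal, so
\[
d_m\le\E[A_m^2]+\E[\widetilde A_m^2]=4-2\,\E[a_m(U)a_m(V)+a_m(1-U)a_m(1-V)].
\]
Lemma \ref{lem:positive} below therefore yields
\begin{equation}\label{eqn:bessel2}
\sum_{m=1}^l\kappa_md_m\le4\sum_{m=1}^l\kappa_m\quad\text{for all }l\in\N .
\end{equation}
The numbers $\gamma_m=1-\kappa_{k+1}/\kappa_m$, $m\le k$, are positive and decreasing. By summation by parts, \eqref{eqn:bessel2} implies $\sum_{m\le k}\gamma_m\kappa_md_m\le4\sum_{m\le k}\gamma_m\kappa_m$. Combining this with \eqref{eqn:bessel1} gives
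\begin{align*}
\sum_{m=1}^\infty\kappa_md_m&\le\kappa_{k+1}\sum_{m=1}^\infty d_m+\sum_{m=1}^k\gamma_m\kappa_md_m\\
&\le4k\kappa_{k+1}+4\sum_{m=1}^k(\kappa_m-\kappa_{k+1})=4\sum_{m=1}^k\kappa_m .
\end{align*}

In the antithetic case, $\xi(x,\cdot)$ is a deterministic sign, depending on $x$, times the process belonging to $(U_0,1-U_0)$. The sign does not affect the non-zero eigenvalues. For that process, the variables $A_m=\widetilde A_m=a_m(U_0)-a_m(1-U_0)$, $m\in\N$, are uncorrelated with variance $2$. Hence the eigenvalues are $4\kappa_m$. \hfill$\square$

\begin{lemma}\label{lem:positive}
For both weights, $\sum_{m=1}^l\kappa_ma_m(u)a_m(v)\ge0$ for all $l\in\N$ and $u,v\in[0,1]$.
\end{lemma}

\textbf{Proof} We use classical arguments for positive sums of Fej\'er type, see \cite{ask}. We may assume $u,v\le1/2$.

For $\psi=1$, put $h(y)=\sum_{m\le l}\kappa_m\cos((2m-1)\pi y)$. For $0<s<\pi$ and $p\in\N$ we have $\sum_{m\le p}\sin((2m-1)s)=\sin^2(ps)/\sin s\ge0$. Summation by parts gives
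\[
h'(y)=-\frac1\pi\sum_{m=1}^l\frac{\sin((2m-1)\pi y)}{2m-1}\le0,\quad 0\le y\le1 .
\]
Since $h(1-y)=-h(y)$, the sum in the lemma equals $2[h(|u-v|)-h(1-u-v)]$. This is non-negative because $|u-v|\le1-u-v$.

For the second weight, put $h=\sum_j(2j+1)L_j/(j(j+1))$, with the sum over odd $j<2l$. The identity $(2j+1)(1-z^2)L_j'(z)=j(j+1)[L_{j-1}(z)-L_{j+1}(z)]$ gives
\[
(1-z^2)h'(z)=1-L_{2l}(z)\ge0,\quad -1\le z\le1 .
\]
So $h$ is odd and non-decreasing. Let $y=1-2u$, $z=1-2v$ and $b=\sqrt{(1-y^2)(1-z^2)}$. By the product formula $L_j(y)L_j(z)=\pi^{-1}\int_0^\pi L_j(yz+b\cos s)\,\dd s$, the sum in the lemma equals
\[
\frac2\pi\int_0^{\pi/2}[h(b\cos s+yz)-h(b\cos s-yz)]\,\dd s .
\]
This is non-negative because $yz\ge0$. \hfill$\square$\\

From now on, the data have a law in $\mathcal H_n$. Define
\[
\xi_j(x,t)=\I_{U_j(x)\le t}-\I_{V_j(x)\le t},\qquad S=\sum_{j=1}^n\xi_j .
\]
The $\xi_j$ are independent and centred, with $\|\xi_j\|\le1$. If $J$ is an independent uniform index in $\{1,\dots,n\}$, then $U_J(x)$ and $V_J(x)$ are uniform for almost all $x$. Thus Theorem \ref{theo:general} applies to $\xi_J$, which has the same covariance operator as $S/\sqrt n$.

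Fix an $x$ for which the continuity in (b) holds for all $j$. Almost surely, no projected observation lies in an interval on which $F(x,\cdot)$ is constant, and values from different pairs are distinct. So the transformation by $F(x,\cdot)$ preserves all order relations. Let $Y_1\le\dots\le Y_{2n}$ be the ordered values $U_j(x),V_j(x)$, and let $\widehat F_n$ be their empirical distribution function. Suppressing $x$, we have almost surely
\begin{equation}\label{eqn:Dn}
D_n=\frac1n\int S(t)^2\,\widehat F_n(\dd t)=\frac1{2n^2}\sum_{k=1}^{2n}S(Y_k)^2 .
\end{equation}

\begin{lemma}\label{lem:approx}
For such an $x$ and every measurable function $\rho$ with $|\rho|\le M$,
\[
\E\Bigl[\Bigl(\frac1n\int S(t)^2\rho(t)\,\{\widehat F_n(\dd t)-\dd t\}\Bigr)^2\Bigr]\le\frac{164M^2}n .
\]
In particular, $\E[(\CvM_n-\|S\|^2/n)^2]\le164/n$.
\end{lemma}

\textbf{Proof} Let $\nu_l=(\delta_{U_l}+\delta_{V_l})/2-P^{U_l}$. The variable in parentheses is $n^{-2}\sum_{i,j,l}h_{ijl}$, where $h_{ijl}=\int\xi_i\xi_j\rho\,\dd\nu_l$ and $|h_{ijl}|\le2M$. By (a), both $\xi_i(t)$ and $\nu_l$ are centred. Hence $\E[h_{ijl}h_{i'j'l'}]=0$ whenever one of the six indices occurs exactly once. There are $41$ partitions of six positions without singletons, and each has at most three blocks. So at most $41n^3$ terms remain. The last assertion follows by Jensen's inequality with respect to $\mathcal P$. \hfill$\square$\\

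\textbf{Proof of Theorem \ref{theo:major}} By Lemma \ref{lem:approx} and the central limit theorem in Hilbert spaces, $\CvM_n\overset d\to\sum_i\lambda_i\tau_i^2$, where the $\lambda_i$ are the eigenvalues of the covariance operator of $\xi_1$. Theorem \ref{theo:general} gives \eqref{eqn:major} and shows that $Z\overset d=Q$ for antithetic pairs. If $Z\overset d=Q$, then $\lambda_1=4/\pi^2$, because $\E[e^{sZ}]<\infty$ if and only if $2s\lambda_1<1$.

Now let $\lambda_1=4/\pi^2$, and choose $g$ with $\E[g^2]=1$ and $\|\E[g\xi_1]\|^2=4/\pi^2$. Put $c_i(u)=\sqrt2\cos(i\pi u)$. Expansion in the sine basis of $L^2(0,1)$ gives
\[
\int_0^1\E[g\xi_1(x,t)]^2\,\dd t=\sum_{i=1}^\infty\frac{\E[g\{c_i(U_1(x))-c_i(V_1(x))\}]^2}{i^2\pi^2}.
\]
By Bessel's inequality, the numerators sum to at most $4$. Hence the first numerator equals $4$ for $\mathcal P$-almost all $x$. Equality in the Cauchy--Schwarz inequality forces $c_1(U_1(x))=-c_1(V_1(x))=\pm g$ almost surely, with a sign depending only on $x$. The function $c_1$ is injective and $c_1(1-u)=-c_1(u)$. So the pairs are antithetic with $U_0=c_1^{-1}(g)$.

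Finally, consider the Gaussian perturbation of \eqref{eqn:anti} described after Theorem \ref{theo:uniform}. As $\varepsilon\to0$, the variables $U_1(x),V_1(x)$ converge almost surely to their unperturbed versions whenever $\langle x,v\rangle\ne0$. So $\xi_1$ converges in mean square, the covariance operators converge in trace norm, and $Z$ converges to $Q$ in distribution. \hfill$\square$\\

\textbf{Proof of Theorem \ref{theo:uniform}} We use the theorem of \cite{bak} in the form given by \citet[Corollary 3]{rks}. If $(\lambda_i)$ and $(\mu_i)$ are summable non-increasing sequences of non-negative numbers with $\sum_{i\le k}\lambda_i\le\sum_{i\le k}\mu_i$ for all $k$, then
\begin{equation}\label{eqn:bakirov}
P\Bigl(\sum_i\lambda_i\tau_i^2\ge y\Bigr)\le P\Bigl(\sum_i\mu_i\tau_i^2\ge y\Bigr)\quad\text{for all }y>2\sum_i\mu_i .
\end{equation}
Let $\zeta_1,\dots,\zeta_n$ be independent centred Gaussian elements, independent of the data, with the same covariance operators as $\xi_1,\dots,\xi_n$. Put $G=n^{-1/2}\sum_j\zeta_j$. Since $\E[Q]=1/2$, Theorem \ref{theo:general} and \eqref{eqn:bakirov} give $P(\|G\|^2>y)\le P(Q>y)$ for all $y>1$.

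Below, $K$ denotes constants that depend only on $c$. Put $\delta=n^{-1/8}$. We may assume $2\delta<c-1$. Choose a smooth non-decreasing function $f$ that vanishes on $(-\infty,c-2\delta]$, equals $1$ on $[c-\delta,\infty)$ and satisfies $|f^{(i)}|\le K\delta^{-i}$ for $i\le3$. The third derivative of $s\mapsto f(\|s\|^2)$ in the direction $h$ is
\[
8f'''(\|s\|^2)\langle s,h\rangle^3+12f''(\|s\|^2)\langle s,h\rangle\|h\|^2 .
\]
It vanishes unless $\|s\|^2\le c$, so it is bounded by $K\delta^{-3}\|h\|^3$. Following Lindeberg's method, we replace the $\xi_j$ by the $\zeta_j$ one at a time. The Taylor terms of order one and two cancel in expectation. As $\|\xi_j\|\le1$ and $\E\|\zeta_j\|^4\le3$, we obtain
\begin{equation}\label{eqn:lindeberg}
\bigl|\E[f(\|S\|^2/n)]-\E[f(\|G\|^2)]\bigr|\le K\delta^{-3}n^{-1/2}.
\end{equation}
With Lemma \ref{lem:approx} and Chebyshev's inequality, it follows that
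\[
P(\CvM_n>c)\le P(Q>c-2\delta)+K\delta^{-3}n^{-1/2}+\frac{164}{n\delta^2}.
\]
The sum of the first two terms of $Q$ has a bounded density, and hence so has $Q$. Thus the right-hand side is at most $P(Q>c)+Kn^{-1/8}$.

Under \eqref{eqn:anti} we have $\|G\|^2\overset d=Q$. The same argument, with $f$ rising from $0$ to $1$ on $[c+\delta,c+2\delta]$, gives $P(\CvM_n>c)\ge P(Q>c)-Kn^{-1/8}$. \hfill$\square$\\

The finite-sample results rest on the following substitute for exchangeability. Again, $x$ is fixed and suppressed.

\begin{lemma}\label{lem:signs}
Fix $j$, and let $C$ be a random interval determined by $(U_j,V_j)$. Let $N$ be the number of pairs with exactly one coordinate in $C$. Given $(U_j,V_j)$ and the counts $\I_{U_i\in C}+\I_{V_i\in C}$, $i\ne j$, the variable
\[
\Bigl|\sum_{i=1}^n(\I_{U_i\in C}-\I_{V_i\in C})\Bigr|
\]
is distributed as $|R_N|$.
\end{lemma}

\textbf{Proof} Condition on $(U_j,V_j)$, so that $C$ is fixed. For $i\ne j$, (a) gives
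\[
P(U_i\in C,\,V_i\notin C)=P(U_i\notin C,\,V_i\in C).
\]
Given the counts, the terms with $i\ne j$ are therefore independent. They are symmetric signs when the count is $1$, and zero otherwise. The term $i=j$ is a constant in $\{-1,0,1\}$. If it is non-zero, replacing it by an independent symmetric sign does not change the law of the absolute value, since the remaining sum is symmetric. \hfill$\square$\\

\textbf{Proof of Theorem \ref{theo:finite}} By Jensen's inequality with respect to $\mathcal P$, it suffices to prove \eqref{eqn:convex} for $D_n$ at a fixed $x$. Assign the ranks $1,\dots,2n$ to the pooled values, placing $U_j$ first if $U_j=V_j$. Let $N_k$ be the number of pairs with exactly one coordinate in $[0,Y_k]$. Each such pair has one rank that is at most $k$ and one that exceeds $k$. Hence $N_k\le w_k$.

Apply Lemma \ref{lem:signs} with $C=[0,U_j]$. The conditioning variables determine the rank of $U_j$. The same holds for $V_j$ with $C=[0,V_j]$. Summing over the $2n$ candidates for rank $k$, we find that
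\[
|S(Y_k)|\ \text{ is distributed as }\ |R_{N_k}|\ \text{ given }N_k .
\]
For $k<2n$ the function $y\mapsto\phi(y^2/w_k)$ is convex. Adding $w_k-N_k$ independent signs and using Jensen's inequality gives
\[
\E[\phi(S(Y_k)^2/w_k)]\le\E[\phi(R_{w_k}^2/w_k)].
\]
We have $S(Y_{2n})=0$ and $\sum_kw_k=n^2$. By \eqref{eqn:Dn}, $2D_n$ is thus a convex combination of the variables $S(Y_k)^2/w_k$, $k<2n$, with weights $w_k/n^2$. This proves \eqref{eqn:convex}.

The choice $\phi(z)=z$ gives $\E[\CvM_n]\le1/2$. Under \eqref{eqn:anti} we have $N_k=w_k$ for all $k$, so equality holds. Next, $\phi(z)=(\sqrt z-a)_+^3$ is convex and non-decreasing for $a\ge0$. The inequality of \cite{eat}, in the form of \citet[Corollary 4.4]{pin}, gives
\[
\E[(|R_w|/\sqrt w-a)_+^3]\le\E[(|\tau|-a)_+^3]\quad\text{for all }w\in\N .
\]
The first inequality in \eqref{eqn:eaton} now follows from Markov's inequality. The second concerns only the normal distribution. It is (4.7) combined with (4.13) of \cite{pin}, for one degree of freedom. \hfill$\square$\\

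\textbf{Proof of Theorem \ref{theo:exp}} Under \eqref{eqn:anti} we have $\CvM_n\overset d\to Q$, and $\E[e^{\pi^2Q/8}]\ge\E[e^{\tau^2/2}]=\infty$. By Fatou's lemma, the supremum is infinite for $\theta\ge\pi^2/8$.

Let $\theta<\pi^2/8$. By Jensen's inequality it suffices to bound $\E[e^{\theta D_n}]$ for fixed $x$. Choose $\delta>0$ so small that
\[
\gamma=\sqrt8\,(1/\pi+3\delta)+\sqrt{8\delta}
\]
satisfies $\theta\gamma^2\le1$, and choose an integer $m\ge e^{3/\delta}$. Divide $(0,1]$ into the cells $((i-1)/m,i/m]$. Let $n_i$ be the number of pooled values in cell $i$, and put
\[
\Delta_i=S\Bigl(\frac im\Bigr)-S\Bigl(\frac{i-1}m\Bigr),\qquad \ell_i=\frac{n_i}{2n}+\frac\delta m,\qquad \chi=\sum_{i=1}^m\frac{\Delta_i^2}{n\ell_i}.
\]

\emph{Increments over the cells.} We have $e^{y-y^2/2}\le e^y/\cosh y=1+\tanh y$. By the inequality between the arithmetic and geometric means,
\[
e^{a-b-a^2-b^2}\le1+\tfrac12(\tanh2a-\tanh2b),\quad a,b\in\R .
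\]
Take $a=f(U_j)$ and $b=f(V_j)$, where $f$ equals a constant $b_i$ on cell $i$. The right-hand side has mean $1$ by (a). Multiplying over $j$ yields
\[
\E\Bigl[\exp\sum_{i=1}^m(b_i\Delta_i-b_i^2n_i)\Bigr]\le1 .
\]
As in the method of mixtures \citep{pena}, we integrate over independent centred normal $b_i$ with variance $m/(4n\delta)$. This gives $\E[e^{\chi/8}\prod_i(1+mn_i/(2n\delta))^{-1/2}]\le1$. Since $\sum_in_i=2n$, the same inequality of means implies
\begin{equation}\label{eqn:chi}
\E[e^{\chi/8}]\le(1+1/\delta)^{m/2}.
\end{equation}

\emph{Increments within the cells.} For each of the $2n$ values $Y\in\{U_j,V_j\}$, let $Y^-$ be the left endpoint of its cell, and let $N(Y)$ be the number of pairs with exactly one coordinate in $(Y^-,Y]$. Let $\omega$ be the average of the $2n$ ratios $[S(Y)-S(Y^-)]^2/N(Y)$, with $0/0=0$. The even moments of $R_w/\sqrt w$ are at most those of $\tau$. Lemma \ref{lem:signs} and Jensen's inequality therefore give
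\begin{equation}\label{eqn:omega}
\E[e^{\omega/4}]\le\E[e^{\tau^2/4}]=\sqrt2 .
\end{equation}

\emph{Combination.} Consider the event $A=\{\max_in_i\le2n\delta\}$, on which $\ell_i\le2\delta$ and $N(Y)\le2n\delta$. Divide $[0,1+\delta]$ into consecutive segments of lengths $\ell_1,\dots,\ell_m$. On segment $i$, let $g$ run linearly from $S((i-1)/m)/\sqrt n$ to $S(i/m)/\sqrt n$, and let $g_0$ equal the first of these values. Then $g$ vanishes at both ends of $[0,1+\delta]$, and $\int g'^2=\chi$. Wirtinger's inequality gives $\int g^2\le(1+\delta)^2\chi/\pi^2$. On $A$ we also have $\int(g-g_0)^2=\sum_i\ell_i\Delta_i^2/(3n)\le4\delta^2\chi$. Split $S(Y)$ into $S(Y^-)$ and $S(Y)-S(Y^-)$ in \eqref{eqn:Dn}. By the triangle inequality, on $A$,
\[
\sqrt{D_n}\le\Bigl(\int g_0^2\Bigr)^{1/2}+\sqrt{2\delta\omega}\le(1/\pi+3\delta)\sqrt\chi+\sqrt{2\delta\omega}\le\gamma\sqrt{\max(\chi/8,\omega/4)} .
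\]
Hence $e^{\theta D_n}\le e^{\chi/8}+e^{\omega/4}$ on $A$.

Outside $A$, some cell contains more than $n\delta$ of the $U_j$ or more than $n\delta$ of the $V_j$. Each of these $2m$ counts is a sum of independent indicators with total mean $n/m$. Chernoff's bound with parameter $3/\delta$ gives
\[
P(A^c)\le2m\exp\bigl(-3n+ne^{3/\delta}/m\bigr)\le2me^{-2n}.
\]
Since $\theta D_n\le2n$ always holds, \eqref{eqn:chi} and \eqref{eqn:omega} yield $\E[e^{\theta D_n}]\le(1+1/\delta)^{m/2}+\sqrt2+2m$. This bound depends only on $\theta$. \hfill$\square$\\

\textbf{Proof of Theorem \ref{theo:ad}} Let $\psi(t)=1/(t(1-t))$ and $M>4$. The function $\psi_M=\min(\psi,M)$ extends to a Lipschitz function on $[0,1]$. Let $\AD_n^M$ be the statistic with weight $\psi_M(\bar F_n)$ in place of $\psi(\bar F_n)$. We first show that
\begin{equation}\label{eqn:trunc}
\E|\AD_n-\AD_n^M|\le32/M .
\end{equation}
Fix $x$. For a value $Y\in\{U_j,V_j\}$, put $k=2n\widehat F_n(Y)$. If $k=2n$, then $S(Y)=0$. Otherwise apply Lemma \ref{lem:signs} with $C=[0,Y]$. The conditioning variables determine $k$, and the conditional mean of $S(Y)^2$ is at most $w_k$. Moreover, $\psi(k/(2n))w_k\le4n$. The two weights therefore differ only if $w_k<4n/M$. This leaves at most $8n/M$ values of $k$, each shared by at most two pooled points. So the mean difference is at most $(2n^2)^{-1}\cdot4n\cdot16n/M$, which proves \eqref{eqn:trunc}.

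Next, $\widehat F_n(t)$ has mean $t$ and variance at most $1/(4n)$. By monotonicity and approximation on a finite grid, $\E[\sup_t|\widehat F_n(t)-t|^2]\to0$ uniformly in $x$ and in the null law. Also $\E[D_n(x)^2]\le3/4$, by \eqref{eqn:convex} with $\phi(z)=z^2$. By the Cauchy--Schwarz inequality, we may thus replace $\psi_M(\widehat F_n(t))$ by $\psi_M(t)$. Lemma \ref{lem:approx} then gives, for fixed $M$,
\[
\sup_{\mathcal H_n}\E\bigl|\AD_n^M-\|S\|_{\psi_M}^2/n\bigr|\to0 .
\]

Fix a smooth function $f$ that rises from $0$ to $1$ on a bounded interval and is constant on either side of it. The argument for \eqref{eqn:lindeberg} applies to the norm $\|\cdot\|_{\psi_M}$, with a constant depending on $f$ and $M$. Furthermore,
\[
\E\bigl|\|G\|_\psi^2-\|G\|_{\psi_M}^2\bigr|\le\int_0^1(\psi-\psi_M)(t)\,2\min(t,1-t)\,\dd t,
\]
which tends to $0$ as $M\to\infty$. Letting first $n\to\infty$ and then $M\to\infty$, we obtain
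\[
\sup_{\mathcal H_n}\bigl|\E[f(\AD_n)]-\E[f(\|G\|_\psi^2)]\bigr|\to0 .
\]
Put $Q_\psi=\sum_i4\kappa_i\tau_i^2$. This is the series in the theorem, and its mean is $4\log2$. By Theorem \ref{theo:general} and \eqref{eqn:bakirov}, $P(\|G\|_\psi^2>y)\le P(Q_\psi>y)$ for $y>8\log2$, with equality under \eqref{eqn:anti}. Since $Q_\psi$ has a continuous distribution function, both assertions follow by approximating $\I_{(c,\infty)}$ from above and from below by such functions $f$. \hfill$\square$

\end{appendix}

\end{document}
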